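# Saddle Points That Attract the Polytopic Superset Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polytopic superset algorithm of Li, Kim, and Leyffer solves nonlinear robust optimization problems through feasible iterates with nonincreasing objective values. Its limits are stationary. We ask whether they are local minimizers when the data are generic and every subproblem is solved globally, and we show that they need not be. Consider $I\ge2$ robust constraints with uncertainty sets in $\mathbb R^p$, and let $d=I(p-1)\ge4$. For an open set of problem data and initial boxes, the algorithm converges linearly to a nondegenerate saddle point, whichever of its three cuts are used. For $I\ge3$, every Morse index from $1$ to $d-3$ occurs. This is nearly sharp: under a rank condition, the limit of an infinite run with projection cuts has index at most $d-1$. We also give an exact run that converges to the global maximizer of the worst-case cost.

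## 1 Introduction

We study the nonlinear robust optimization (NRO) problem

$$
\min_{x\in\mathcal X}\ f(x)\quad\text{s.t. } u_i^\top h_i(x)\le b_i(x),\ \ \forall u_i\in\mathcal U_i,\ \ i=1,\dots,I, \tag{1}
$$

where $\mathcal X\subset\mathbb R^n$ is a box and $\mathcal U_i=\{u\in\mathbb R^p: g_i(u)\le0\}$ with $p\ge2$.

**Assumption 1.**

1. The functions $f$, $h_i$, and $b_i$ are $C^2$.
2. Each $g_i$ is scalar, convex, $C^2$, and negative somewhere. The set $\mathcal U_i$ is compact, and $\nabla^2g_i$ is positive definite on it.

**Remark.** These conditions are stronger than those of [1], so the failure that we exhibit is not caused by a lack of regularity. Only Section 5 uses the wider class of uncertainty sets allowed in [1].

The classical approach to (1), called Polak's algorithm in [1], replaces $\mathcal U_i$ by a growing finite subset. Its iterates are generally infeasible, but with globally solved subproblems its accumulation points are global minimizers [2]; see also [3]. Li, Kim, and Leyffer [1] instead use a shrinking polytope that contains $\mathcal U_i$. They obtain feasible iterates and prove subsequential convergence to a stationary point. Their method is a form of inner linearization, which is well understood for convex problems [4]. We know of no result on which stationary points it selects in the nonconvex case.

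There is reason to expect local minimizers. Gradient and coordinate descent avoid strict saddles from almost every starting point [5], as do proximal methods [6] and a modified line-search method [7]. The counterexamples that we know for such methods use an exceptional step size [7, 8] or an objective that is not $C^2$ at the limit [6, 9]. The superset algorithm also minimizes globally over an expanding feasible set, which should make escape easier.

Our contribution is to show that this expectation is false. Theorem 1 gives nondegenerate saddles that attract the algorithm. The base instances have a quadratic objective and robust linear constraints over Euclidean balls. The attraction survives all small perturbations of the objective, constraints, uncertainty sets, and initial boxes. The worst-case cost can have negative curvature in all but three of its $d$ dimensions, and Theorem 2 shows that, for projection cuts, this index is within two of the largest possible.

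Section 2 recalls the algorithm. Section 3 constructs the instances, and Section 4 proves the two theorems. Section 5 gives the run that converges to a maximizer, and Section 6 lists the remaining cases.

## 2 Background

Norms are Euclidean unless marked, $\mathrm{Id}$ is the identity matrix, and superscripts on iterates count iterations. Throughout, $d=I(p-1)$.

### 2.1 Stationary Points and Their Index

The support function $\sigma_i$ of $\mathcal U_i$ is $C^2$ away from the origin. Constraint $i$ reads $c_i(x):=\sigma_i(h_i(x))-b_i(x)\le0$. Let $\mathcal M=\{x: c_i(x)=0\ \forall i\}$.

**Definition 1.** A point $x^*\in\mathcal M\cap\operatorname{int}\mathcal X$ with all $h_i(x^*)\ne0$ is a *nondegenerate stationary point* if:

1. The gradients $\nabla c_i(x^*)$ are linearly independent.
2. $\nabla f(x^*)+\sum_i\lambda_i^*\nabla c_i(x^*)=0$ with all $\lambda_i^*>0$.
3. The Hessian of $f|_{\mathcal M}$ at $x^*$ is nonsingular.

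Its *index* is the number of negative eigenvalues of this Hessian. The point is a local minimizer of (1) exactly when the index is zero.

### 2.2 The Superset Algorithm

**Algorithm 1** ([1], with global subproblem solves). Start from boxes $\mathcal S_i^0\supseteq\mathcal U_i$. For $k=0,1,\dots$:

1. Let $x^k$ be a global solution of (1) with each $\mathcal U_i$ replaced by $\mathcal S_i^k$.
2. Obtain $\lambda_i^k\ge0$ and $u_i^k\in\mathcal S_i^k$ from the multipliers of the linear programming dual reformulation of this subproblem.
3. Let $\hat u_i^k$ be the projection of $u_i^k$ onto $\mathcal U_i$. Stop if $errm(x^k):=\sum_i\|u_i^k-\hat u_i^k\|\le\epsilon$.
4. For each $u_i^k\notin\mathcal U_i$, add to $\mathcal S_i^k$ a cut that removes $u_i^k$.

For $x^k\in\operatorname{int}\mathcal X$, the quantities in step 2 satisfy [1, Theorem 2]

$$
\nabla f(x^k)+\sum_i\lambda_i^k\big(\nabla h_i(x^k)u_i^k-\nabla b_i(x^k)\big)=0,\qquad
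\lambda_i^k\big((u_i^k)^\top h_i(x^k)-b_i(x^k)\big)=0. \tag{2}
$$

Three cuts are proposed in [1]. *Kelley's cut* is $g_i(u_i^k)+\nabla g_i(u_i^k)^\top(u-u_i^k)\le0$. Under Assumption 1, the Euclidean projection cut and the gradient-free cut both equal the supporting halfspace of $\mathcal U_i$ at $\hat u_i^k$, which we call the *projection cut*.

We take $\epsilon=0$, since a positive tolerance only truncates the run. Our first subproblems are feasible, so the feasibility restoration step of [1] leaves the boxes unchanged.

## 3 Construction of Attracting Saddles

Section 3.1 introduces the instances, and Section 3.2 isolates the conditions that their Hessian must satisfy. Sections 3.3 and 3.4 meet these conditions for $I=2$ and $I\ge3$.

### 3.1 Sketch of the Construction

Let $x=(w,t)\in\mathbb R^d\times\mathbb R^I$, where $w$ has blocks $w_i\in\mathbb R^{p-1}$. Given a symmetric matrix $H$, a vector $r^0$, and a small $\theta>0$, consider

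$$
\min_{x\in\mathcal X_\ell}\ \tfrac12w^\top(H-\mathrm{Id})w+\theta\,(r^0)^\top w+\sum_it_i
\quad\text{s.t. } u_i^\top(w_i,1)\le t_i,\ \ \forall\,\|u_i\|\le1. \tag{3}
$$

Here $\mathcal X_\ell=\{x:\|x-(0,\mathbf 1)\|_\infty\le\ell\}$ and $\ell=1/(12\sqrt d\,(1+\|H\|))$. We use $g_i(u)=\|u\|^2-1$ and $\mathcal S_i^0=[-1,1]^p$. Substituting $t_i=\sqrt{1+\|w_i\|^2}$ gives the worst-case cost, which has gradient $\theta r^0$ and Hessian $H$ at $w=0$.

We identify a valid inequality $u^\top(\xi,1)\le\tau$ with the point $(\xi,\tau)$, called a *knot* with position $\xi$ and height $\tau$. The top face of the box is a knot with position $0$. Choosing one available knot for each $(w_i,t_i)$ satisfies the robust constraints of the subproblem.

To first order, each new knot is one unit gradient step from the current one. The subproblem may, however, choose among old and new knots separately in each block. We arrange for it to take steps with delays that turn the saddle into an attractor. Stabilization by delay is a familiar idea in control [10], and the resulting recursion resembles gradient descent-ascent, which has spurious attractors [11]. The difficulty here is that the delays cannot be imposed. They must be the unique globally optimal choice in every iteration.

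### 3.2 Schedules and Traps

Partition the blocks into types $E$, $B$, and $D$, with coordinate projections $P_E$, $P_B$, and $P_D$. In each block, knot $-1$ is the top face and knot $l\ge0$ is created in iteration $l$. The *schedule* selects knot $\pi_i(k)$ in iteration $k$, where $\pi_i(0)=-1$ and the later values are as follows.

| Type of block $i$ | $\pi_i(2m+1)$ | $\pi_i(2m+2)$ |
|---|---|---|
| $E$ (even steps only) | $2m$ | $2m$ |
| $B$ (both steps) | $2m$ | $2m+1$ |
| $D$ (even steps, delayed) | $\pi_i(2m)$ | $2m$ |

Given *steps* $z^0,z^1,\dots\in\mathbb R^d$, define positions by $\xi^{-1}=0$, $w_i^k=\xi_i^{\pi_i(k)}$, and $\xi^k=w^k-z^k$. Then

$$
w^{2m+1}=w^{2m}-(P_E+P_B)z^{2m},\qquad w^{2m+2}=w^{2m+1}-P_Bz^{2m+1}-P_Dz^{2m}. \tag{4}
$$

If $z^k$ is the gradient at $w^k$ of a quadratic with Hessian $H$, then $z^{2m+2}=Lz^{2m}$, where

$$
L=\mathrm{Id}-HN,\qquad N=\mathrm{Id}+P_B-P_BH(P_E+P_B). \tag{5}
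$$

The *offsets* in iteration $k$ are $\delta_i^l=\xi_i^l-w_i^k$ for $-1\le l<k$. By (4), $\delta_i^l$ is a signed sum of distinct steps $z_i^{l'}$ with $l'\ge l-1$. Given a probability vector $(\gamma_{il})_l$ for each block, put

$$
\Delta_i=\sum_l\gamma_{il}\delta_i^l,\qquad V_i=\sum_l\gamma_{il}\|\delta_i^l\|^2\ \ge\|\Delta_i\|^2,\qquad V=\sum_iV_i .
$$

**Definition 2.** Let $H$ be symmetric and nonsingular. Put $r^1=r^0-H(P_E+P_B)r^0$ and $r^{k+2}=r^k$. The pair $(H,r^0)$ is a *trap* if the following hold.

**(T1)** Every block of $r^0$ and of $r^1$ is nonzero, and $Lr^0=\rho r^0$ for some $\rho\in(0,1)$. This eigenvalue is algebraically simple, and all others have smaller modulus.

**(T2)** There is $\kappa\in(0,\tfrac12\min\{\rho,1-\rho\})$ with the following property. Take any positive scales with $s_{-1}=s_0$, $s_{2m+1}=s_{2m}$, and $|s_{2m+2}/s_{2m}-\rho|\le\kappa$, and use the steps $z^k=s_kr^k$. Then, in every iteration $k$ and for all weights $\gamma$,

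$$
\|\delta_i^l\|\ge\kappa s_l\quad\text{for } l\ne\pi_i(k), \tag{6}
$$

$$
(z^k)^\top\Delta+\tfrac12\big(V-\|\Delta\|^2\big)+\tfrac12\Delta^\top H\Delta\ \ge\ \kappa V. \tag{7}
$$

Condition (T1) makes the scheduled run stable. Condition (T2) says that, in the quadratic model, the scheduled knots beat every other convex combination of the available knots.

### 3.3 Traps with Two Constraints

**Proposition 1.** *For $I=2$ and $p\ge3$, there is a trap in which $H$ has exactly one negative eigenvalue.*

*Proof.* Let block 1 have type $D$ and block 2 type $B$. It suffices to treat $p=3$. On further coordinates we can take $H=\mathrm{Id}$ and $r^0=0$, which gives $L=0$ there. For large $q$, set

$$
H=\begin{pmatrix}0.0936&-15\psi&0.06&0\\-15\psi&1.91+q^2&\psi&\omega\\0.06&\psi&1.1&0\\0&\omega&0&1+q\end{pmatrix},\qquad r^0=\begin{pmatrix}0.06\\0\\1\\0\end{pmatrix},
$$

where $\psi,\omega>0$ are defined by

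$$
225.9\,\psi^2=\frac{0.91^3}{q^2-0.91},\qquad (q-1)\omega^2=\frac{q^6}{q^2-0.91}.
$$

All decimals are exact. We find $N=\operatorname{diag}(1,1,0.9,1-q)$, $r^1=(0,-\psi,-0.1,0)$, and $Lr^0=\rho r^0$ with $\rho=0.0064$. Taking the Schur complement onto the second coordinate gives

$$
\det(\zeta\,\mathrm{Id}-L)=(\zeta-\rho)\big[(\zeta+0.91+q^2)(\zeta-0.91)(\zeta-q^2)-225.9\psi^2(\zeta-q^2)+(q-1)\omega^2(\zeta-0.91)\big].
$$

The bracket is a monic cubic with no quadratic term, and it agrees with $\zeta^3$ at $0.91$ and at $q^2$. It therefore equals $\zeta^3$, which proves (T1).

As $q\to\infty$, we have $\psi\to0$. Since $0.0436\cdot0.1>0.06^2$, the leading $3\times3$ submatrix of $H$ dominates $\operatorname{diag}(0.05,0.05,1)$ for large $q$. Also $\det(HN)=1-\rho>0$ and $\det N<0$. Hence $H$ is nonsingular with exactly one negative eigenvalue.

All offsets vanish in the fourth coordinate, so the left side of (7) is at least

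$$
(z^k)^\top\Delta+V_1/40+V_2/2.
$$

In block 2, the steps alternate in sign and shrink by a factor of at least $10$. Each unscheduled offset $\delta_2^l=z_2^{l+1}+\dots+z_2^{k-1}$ thus satisfies $\|\delta_2^l\|\ge0.9\|z_2^{l+1}\|\ge9\|z_2^k\|$. It follows that $(z_2^k)^\top\Delta_2\ge-V_2/9$.

In block 1, the first coordinate of each unscheduled offset has modulus at least $0.06\,s_{\min\{l+2,k\}}$, and it is positive for even $k$. Hence $(z_1^k)^\top\Delta_1\ge0$ for even $k$, and $(z_1^k)^\top\Delta_1\ge-\psi V_1/0.06$ for odd $k$.

Since $s_{l+2}\ge\rho s_l/2$, these bounds give (6) and (7) for large $q$ and small $\kappa$. ∎

### 3.4 Traps of High Index

We use the Fisher–Fuller theorem [12, 13]: if all leading principal minors of a real matrix $\Gamma$ are positive, then $\Lambda\Gamma$ has only positive eigenvalues for some positive diagonal $\Lambda$. The next statement is essentially contained in Ballantine's work on products of positive definite matrices [14]. We include a proof.

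**Proposition 2.** *Let $\Gamma\in\mathbb R^{j\times j}$, $j\ge2$, be nonsymmetric with $\det\Gamma>0$, and suppose that $v^\top\Gamma v$ takes both signs. Then $T^\top\Gamma T$ has only positive eigenvalues for some invertible $T$.*

*Proof.* The matrix $\Lambda\Gamma$ is similar to $\Lambda^{1/2}\Gamma\Lambda^{1/2}$. It therefore suffices to find a basis in which the bilinear form $\Gamma$ has positive leading principal minors. For $j=2$, start the basis with any $v$ such that $v^\top\Gamma v>0$.

Let $j\ge3$. We claim that some $v_0$ with $v_0^\top\Gamma v_0=0$ has $\Gamma v_0$ and $\Gamma^\top v_0$ linearly independent. Otherwise every isotropic vector is an eigenvector of $\Gamma^{-\top}\Gamma$. The isotropic cone spans $\mathbb R^j$, and its projectivization is connected because $j\ge3$. The eigenvalue is therefore constant, and $\Gamma$ is a multiple of $\Gamma^\top$. The multiple is $1$ because the quadratic form is nonzero, which is a contradiction.

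Since $(\Gamma+\Gamma^\top)v_0\ne0$, we can let $v\to v_0$ with $v^\top\Gamma v>0$. The Schur complement of this first pivot is the form

$$
\Gamma'=\Gamma-\frac{\Gamma vv^\top\Gamma}{v^\top\Gamma v}
$$

on $\mathbb R^j/\mathbb Rv$, where it has positive determinant. The matrix $(v^\top\Gamma v)\Gamma'$ tends to $-(\Gamma v_0)(\Gamma^\top v_0)^\top$, which is nonsymmetric and takes both signs. Thus $\Gamma'$ satisfies the hypotheses for $v$ near $v_0$, and induction completes the basis. ∎

**Proposition 3.** *Assign types to $j+1$ coordinates. Suppose that the types are $D$ and $B$ if $j=1$, and that all three types occur if $j\ge2$. Then there is a symmetric matrix $H_s$ with positive entries, one positive eigenvalue, and $j$ negative eigenvalues, for which $L$ has spectral radius less than $1$.*

*Proof.* For $j=1$, order the types as $(D,B)$ and take $H_s=\begin{pmatrix}5&4\\4&3\end{pmatrix}$. Then $\det H_s=-1$, $N=\operatorname{diag}(1,-1)$, and $L^2=0$.

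For $j\ge2$, choose a vector $\beta$ with positive entries whose parts $\beta_E=P_E\beta$, $\beta_B=P_B\beta$, and $\beta_D=P_D\beta$ have squared norms

$$
(R_E,R_B,R_D)=\begin{cases}(2,\ 3/2,\ 5/4),&j\text{ even},\\(2,\ 3,\ 8),&j\text{ odd}.\end{cases}
$$

Let $N_0$ be the matrix $N$ for $H=\beta\beta^\top$. Then

$$
\beta^\top N_0\beta=R_E+2R_B+R_D-R_B(R_E+R_B)=1,\qquad
N_0^{-1}=\mathrm{Id}-\tfrac12P_B+\frac{\beta_B(\beta_E+\beta_B/2)^\top}{2-R_B},
$$

and $\det N_0$ has the sign of $2-R_B$. Let the columns of $K$ be a basis of $\beta^\perp$, and put $\Gamma=-K^\top N_0^{-1}K$. We check the hypotheses of Proposition 2.

- By Jacobi's complementary minor identity, $\det\Gamma$ has the sign of $(-1)^j\beta^\top N_0\beta/\det N_0$, which is positive.
- The form is nonsymmetric because $\beta_E$, $\beta_B$, and $\beta$ are linearly independent.
- It is negative at $\beta_E/R_E-\beta_D/R_D$.
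- For even $j$, it equals $1/6$ at $\beta_B/R_B-\beta_E/R_E$. For odd $j$, it takes a positive value because $\det\Gamma>0$ forces a positive real eigenvalue.

We may therefore choose $K$ so that $\Gamma$ has only positive eigenvalues. Take a symmetric $Q$ with $K^\top QK=\mathrm{Id}$, and set $H_s=\beta\beta^\top-\alpha Q$. For small $\alpha>0$, this matrix has positive entries and the required inertia.

One eigenvalue of $H_sN$ tends to $\beta^\top N_0\beta=1$ as $\alpha\to0$. To locate the others, write the form $H_s-\alpha\zeta N^{-1}$ in the basis $(K,\beta)$:

$$
\begin{pmatrix}\alpha(\zeta\Gamma-\mathrm{Id})+O(\alpha^2)&O(\alpha)\\O(\alpha)&\|\beta\|^4+O(\alpha)\end{pmatrix}.
$$

Its determinant divided by $\alpha^j$ tends to $\|\beta\|^4\det(\zeta\Gamma-\mathrm{Id})$, locally uniformly in $\zeta\in\mathbb C$. By Hurwitz's theorem, $j$ eigenvalues of $H_sN$ have the form $\alpha\zeta+o(\alpha)$ with $\zeta>0$. Hence all eigenvalues of $L$ lie in the open unit disc for small $\alpha$. ∎

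It remains to make the schedule optimal. We do so by coupling $H_s$ weakly to a convex system in two coordinates that oscillates with period two.

**Proposition 4.** *For $I\ge3$ and $1\le j\le d-3$, there is a trap in which $H$ has exactly $j$ negative eigenvalues.*

*Proof.* Give blocks $1,2,3$ the types $E,B,D$. Give block 4, if present, type $B$, and all later blocks type $E$. Set aside the first coordinates of blocks 1 and 2.

Among the other $d-2$ coordinates, select $j+1$ whose types are as in Proposition 3. This is possible using blocks $3,4,\dots$ if $p=2$, and starting from the second coordinates of blocks $1,2,3$ if $p\ge3$. Place $H_s$ on these coordinates. Choose $\mu\in(3/5,1)$ so that $\rho=\mu^2$ exceeds the spectral radius in Proposition 3.

On the two reserved coordinates, place the positive definite matrix

$$
H_c=\mathrm{Id}-\frac\mu5\begin{pmatrix}-3&4\\4&3\end{pmatrix}.
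$$

Its matrix $L$ has eigenvalues $\rho$ and $-3\mu/5$. The eigenvector for $\rho$ is $(4,3)$, and the associated $r^1$ is $(0,5\mu)$. Let $H_0=H_c\oplus H_s\oplus\mathrm{Id}$.

We now prescribe $r^0$ and $r^1$. Each of their blocks is a multiple of that block's first unit vector, and we identify it with the scalar below, where $\eta>0$ is small.

| Block $i$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $r_i^0$ | $4$ | $3$ | $\eta^2$ | $\eta$ | $\eta$ |
| $r_i^1$ | $-\eta$ | $\chi$ | $-\eta^3$ | $\eta$ | $-\eta^2$ |

The definition of $r^1$ and the equation $Lr^0=\rho r^0$ together amount to $HX=Y$, where

$$
X=\big[(P_E+P_B)r^0,\ \ P_Br^1+P_Dr^0\big],\qquad Y=\big[r^0-r^1,\ \ r^1-\rho r^0\big].
$$

The matrix $X^\top Y$ is symmetric exactly when

$$
\sum_{i\in B}\big((r_i^1)^2-\rho(r_i^0)^2\big)+\sum_{i\in E}r_i^0(r_i^1-\rho r_i^0)+r_3^0(r_3^1-r_3^0)=0 .
$$

We define $\chi>0$ by this equation, so that $\chi\to5\mu$ as $\eta\to0$. At $\eta=0$, the matrix $X$ has rank two and $H_0X=Y$. With $Z=Y-H_0X$ and $X^+=(X^\top X)^{-1}X^\top$, set

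$$
H=H_0+ZX^++(ZX^+)^\top-(X^+)^\top X^\top ZX^+ .
$$

Then $H$ is symmetric, $HX=Y$, and $H\to H_0$ as $\eta\to0$. For small $\eta$, it is nonsingular, has $j$ negative eigenvalues, and satisfies (T1). Because $H_c$ is positive definite and $H_s$ has positive entries, there is also $\kappa_0\in(0,1]$, independent of small $\eta$, with

$$
y^\top Hy\ge\kappa_0\|y\|^2\quad\text{for all } y\ge0. \tag{8}
$$

We turn to (T2). The scheduled positions are nonincreasing in every block. The knots that are never scheduled, namely $\xi_i^{2m+1}$ for $i\in E\cup D$, lie above $w_i^{2m+1}$. Each unscheduled offset $\delta_i^l$ is therefore a sum of terms $|z_i^{l'}|$, one of which has $l'\le l+2$. The only exception is $\delta_3^{k-1}=-s_k\eta^2$ for odd $k$. This proves (6) for small $\kappa$.

For even $k$, both $z^k$ and $\Delta$ are nonnegative. By (8), the left side of (7) is at least $\kappa_0V/2$.

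For odd $k$, each unscheduled offset in block $i$ has modulus at least $s_kr_i^0$, so $|\Delta_i|\le V_i/(s_kr_i^0)$. Consequently,

$$
(z^k)^\top\Delta\ge-\eta V,\qquad \Delta_3\ge-s_k\eta^2,\qquad 0\le\Delta_i\le\frac{V_i}{s_k\eta}\quad(i\ne3).
$$

Replacing $\Delta_3$ by $|\Delta_3|$ thus changes $\frac12\Delta^\top H\Delta$ by at most $2\|H\|\eta V$. By (8), the left side of (7) is at least $\big(\kappa_0/2-(1+2\|H\|)\eta\big)V$. Fixing first $\eta$ and then $\kappa$ small proves (7). ∎

## 4 Convergence Analysis

We now show that Algorithm 1 follows the schedule of a trap, even after the data are perturbed. We measure perturbations of $f$, $h_i$, and $b_i$ in $C^2(\mathcal X_1)$, perturbations of $g_i$ in $C^2([-2,2]^p)$, and perturbations of the initial boxes by their bounds. Perturbed data must satisfy Assumption 1 and $\mathcal S_i^0\supseteq\mathcal U_i$.

### 4.1 Normal Form and Cuts

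Fix a trap. Constants in $O(\cdot)$ may depend on it, but not on $k$, $\theta$, or the perturbation.

For data near those of (3), the last component $h_{ip}$ of $h_i$ is positive. Define new variables by $(w_i,1)=h_i/h_{ip}$ and $t_i=b_i/h_{ip}$. This change of variables is $C^2$-close to the identity, and it restores the form $u_i^\top(w_i,1)\le t_i$ of the constraints. It leaves $u_i^k$ in (2) unchanged, rescales $\lambda_i^k$ by a positive factor, and preserves Definition 1 and the index. The new domain lies between $\mathcal X_{\ell/2}$ and $\mathcal X_{2\ell}$. We work in these variables until the end of Section 4.2.

Put $\phi_i(\xi)=\sigma_i(\xi,1)$. The *excess* of a knot $(\xi,\tau)$ is $\tau-\phi_i(\xi)\ge0$. Given $\theta$, choose the neighborhood of the data so small that the following are within $\theta^4$ of their unperturbed values: $f$ in $C^2(\mathcal X_{2\ell})$, each $\phi_i$ in $C^2$ on the unit ball, and the box bounds. Define $G$ blockwise by

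$$
G_i(x)=\nabla\phi_i(w_i)+\nabla_{w_i}f(x)/\partial_{t_i}f(x).
$$

On the part of $\mathcal X_{2\ell}$ where all $\|w_i\|\le\sqrt\theta$, we have

$$
\nabla^2\phi_i=\mathrm{Id}+O(\theta),\qquad \partial_wG=H+O(\theta),\qquad\partial_tG=O(\theta). \tag{9}
$$

**Proposition 5.** *Let $\theta$ be small and $0<s\le2\theta$. Let $(\xi,\tau)$ be a knot of block $i$ with $\|\xi\|\le\sqrt\theta/2$ and excess $e\le s^2$. For $0\ne z=O(s)$, put $a=\nabla\phi_i(\xi)-z$ and $u=(a,\tau-a^\top\xi)$. Then $0<\operatorname{dist}(u,\mathcal U_i)=O(s^2)$. Each of the cuts at $u$ is a knot with position $\xi-z+O(\theta s)$ and excess $O(s^4)$.*

*Proof.* Let $\bar u\in\partial\mathcal U_i$ have outer normal $(\xi,1)$. Its first $p-1$ coordinates are $\nabla\phi_i(\xi)$, so $u-\bar u=(-z,\ z^\top\xi+e)$. This vector is nonzero, has norm $O(s)$, and has inner product $e\in[0,s^2]$ with $(\xi,1)$. Taylor expansion at $\bar u$ gives $0<g_i(u)=O(s^2)$.

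Let $\hat u$ be the projection of $u$ onto $\mathcal U_i$. Convexity gives $g_i(u)\ge\|\nabla g_i(\hat u)\|\,\|u-\hat u\|$, which proves the distance bound.

The projection cut has zero excess. Its position $\xi'$ is $\xi+O(s)$ and satisfies

$$
\nabla\phi_i(\xi')=a+O(s^2)=\nabla\phi_i(\xi)-z+O(s^2).
$$

By (9), $\xi'=\xi-z+O(\theta s)$.

Kelley's cut has normal $\nabla g_i(u)=\nabla g_i(\hat u)+O(s^2)$, whose last component is near $2$. Its position is therefore $\xi'+O(s^2)$. Its excess is at most its slack at $\hat u$, which equals $g_i(\hat u)-g_i(u)-\nabla g_i(u)^\top(\hat u-u)=O(s^4)$. ∎

### 4.2 Convergence to a Saddle

**Theorem 1.** *Let $I\ge2$, $p\ge2$, and $d\ge4$. Let $j=1$ if $I=2$, and let $1\le j\le d-3$ if $I\ge3$. There is an instance (3) such that, for all data and initial boxes in a neighborhood of it and every choice of cut types, Algorithm 1 has the following properties.*

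1. *Each subproblem has a unique global solution $x^k$, and $(\lambda^k,u^k)$ is unique.*
2. *The sequence $errm(x^k)$ is positive and converges R-linearly to zero.*
3. *The iterates converge R-linearly to a nondegenerate stationary point of index $j$.*

*Proof.* Take the trap from Proposition 1 or 4, and let $\theta$ be small. Fix the cut types. Define the *scheduled run* by letting $(w_i^k,t_i^k)$ be knot $\pi_i(k)$ and generating the next cuts from

$$
\lambda_i^k=\partial_{t_i}f(x^k),\qquad a_i^k=-\nabla_{w_i}f(x^k)/\lambda_i^k,\qquad u_i^k=\big(a_i^k,\ t_i^k-(a_i^k)^\top w_i^k\big). \tag{10}
$$

Note that $a_i^k=\nabla\phi_i(w_i^k)-G_i(x^k)$. We first analyze this run and then show that it is the run of Algorithm 1.

*Step 1: the scheduled run converges.* By (T1), $\mathbb R^d=\mathbb Rr^0\oplus\mathcal W$ with $L\mathcal W\subseteq\mathcal W$. Some norm on $\mathcal W$ satisfies $\|Lv\|_*\le\rho'\|v\|_*$ with $\rho'<\rho$. We prove by induction on $m$ that

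$$
G(x^{2m})=s_{2m}(r^0+v^m),\qquad v^m\in\mathcal W,\quad\|v^m\|_*\le\sqrt\theta,\quad 0<s_{2m}\le2\theta, \tag{11}
$$

and that the knots forming $x^{2m}$ have excess at most $s_{2m}^3$. This holds for $m=0$, because $G(x^0)=\theta r^0+O(\theta^4)$ and the top faces have excess $O(\theta^4)$.

Write $s=s_{2m}=s_{2m+1}$. Apply Proposition 5 with $z=G_i(x^{2m})$, which is nonzero by (T1). Positions and heights change by $O(s)$, so (4) and (9) give

$$
G(x^{2m+1})=\big(\mathrm{Id}-H(P_E+P_B)\big)G(x^{2m})+O(\theta s)=s\big(r^1+O(\sqrt\theta)\big).
$$

Every block of this vector is again nonzero. A second application gives

$$
G(x^{2m+2})=LG(x^{2m})+O(\theta s)=s\big(\rho r^0+Lv^m+O(\theta)\big).
$$

Thus $s_{2m+2}=(\rho+O(\theta))s$, and

$$
\|v^{m+1}\|_*\le\frac{\rho'\sqrt\theta+O(\theta)}{\rho-O(\theta)}\le\sqrt\theta .
$$

The knots forming $x^{2m+2}$ were created in these two iterations, so their excess is $O(s^4)\le s_{2m+2}^3$. The scales decay geometrically. All positions therefore remain $O(\theta)$, as Proposition 5 and (9) require, and the induction is complete.

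It follows that $x^k=x^*+O(s_k)$ for some $x^*$ with $G(x^*)=0$ and $t_i^*=\phi_i(w_i^*)$. Also $0<errm(x^k)=O(s_k^2)$. The function $w\mapsto f(w,\phi_1(w_1),\dots,\phi_I(w_I))$ has gradient zero and Hessian $H+O(\theta)$ at $w^*$, and the multipliers are near $1$. Hence $x^*$ is a nondegenerate stationary point of index $j$.

*Step 2: reduction to convex combinations of knots.* Suppose that Algorithm 1 has followed the scheduled run before iteration $k$. Then $x^k$ is feasible for its subproblem. Writing $u=(a,c)$, the set $\mathcal S_i^k$ is described by:

- a box $a\in\mathcal B_i$ that contains the ball of radius $1/2$;
- a lower bound on $c$ that is near $-1$;
- the knot inequalities $c\le\tau_i^l-a^\top\xi_i^l$ for $l<k$.

The right sides of the knot inequalities are near $1$ on $\mathcal B_i$, so the lower bound does not affect the robust constraint. By linear programming duality, every feasible $x$ has weights $\gamma$ such that

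$$
t_i-\bar t_i\ \ge\ \max_{a\in\mathcal B_i}a^\top(w_i-\bar w_i)\ \ge\ \tfrac12\|w_i-\bar w_i\|,\qquad(\bar w_i,\bar t_i)=\sum_l\gamma_{il}(\xi_i^l,\tau_i^l).
$$

Our choice of $\ell$ gives $\|\nabla_wf\|\le1/4$ and $\partial_{t_i}f\ge3/4$ on $\mathcal X_{2\ell}$. Hence $f(x)\ge f(\bar x)$, with equality only if $x=\bar x$.

*Step 3: the scheduled knots are optimal.* We show that $f(\bar x)>f(x^k)$ whenever an unscheduled knot has positive weight. We may lower the height of every unscheduled knot to $\phi_i(\xi_i^l)$, since this only decreases $f(\bar x)$.

Let $\delta_i^l$, $\Delta$, and $V$ be the quantities in (T2) for the scales of Step 1. The actual steps are $s_kr^k+O(\sqrt\theta s_k)$. By (6), the actual offset of an unscheduled knot is therefore

$$
\tilde\delta_i^l=\delta_i^l+O(\sqrt\theta s_l)=\delta_i^l+O\big(\sqrt\theta\,\|\delta_i^l\|\big),
$$

and $s_k\le s_l\le\|\delta_i^l\|/\kappa$. The scheduled knot has excess at most $s_k^3$. Expanding $\phi_i$ at $w_i^k$ gives

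$$
\phi_i(\xi_i^l)-t_i^k-(a_i^k)^\top\tilde\delta_i^l=s_k(r_i^k)^\top\delta_i^l+\tfrac12\|\delta_i^l\|^2+O(\sqrt\theta)\|\delta_i^l\|^2 .
$$

Multiplying the left side by $\lambda_i^k\gamma_{il}$ and summing over the unscheduled knots yields $\nabla f(x^k)^\top(\bar x-x^k)$. We also have $\lambda_i^k=1+O(\theta)$, $\nabla^2f=(H-\mathrm{Id})\oplus0+O(\theta)$, and $\|\bar x-x^k\|^2=O(V)$. Taylor's formula and (7) now give

$$
f(\bar x)-f(x^k)=s_k(r^k)^\top\Delta+\tfrac12V+\tfrac12\Delta^\top(H-\mathrm{Id})\Delta+O(\sqrt\theta)V\ \ge\ \tfrac\kappa2V>0 .
$$

Thus $x^k$ is the unique global solution. It is interior to the domain, and multipliers exist because the reformulated constraints are linear in the present variables. Equations (2) force them to equal (10). Algorithm 1 therefore generates the scheduled cuts in iteration $k$, and the theorem follows by induction. ∎

**Remark.** Sufficiently small random tilts of the objective or random enlargements of the boxes fail with probability one on these instances. The lower bounds proposed in [1] cannot close the gap, because the optimal value is strictly below $f(x^*)$. Polak's algorithm with the same global solver reaches the optimal value.

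**Remark.** Summing the constraints of (3) gives a single robust constraint over a product of balls. Kelley's cut and the Euclidean projection cut of [1] linearize each $g_i$ separately, so they produce the same iterates $w^k$. Convergence to a saddle therefore also occurs in the single-constraint setting of [1].

### 4.3 An Upper Bound on the Index

We return to the general problem (1). The map $\nu(x)=(h_i(x)/\|h_i(x)\|)_{i}$ takes values in a product of spheres of dimension $d$.

**Theorem 2.** *Suppose that Algorithm 1 with projection cuts does not terminate, and that $(x^k,\lambda^k)\to(x^*,\lambda^*)$ as in Definition 1. If the derivative of $\nu|_{\mathcal M}$ at $x^*$ has maximal rank, then the index of $x^*$ is at most $d-1$.*

*Proof.* For $l>k$, the point $u_i^l$ satisfies any cut made in iteration $k$. Hence $\|u_i^l-u_i^k\|\ge\operatorname{dist}(u_i^k,\mathcal U_i)$, and these distances tend to zero by compactness, as in [1, Proposition 3]. For large $k$ we have $\lambda_i^k>0$, so $u_i^k$ maximizes $u^\top h_i(x^k)$ over $\mathcal S_i^k$. It follows that $u_i^k$ tends to the unique maximizer of $u^\top h_i(x^*)$ over $\mathcal U_i$.

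Let $\nu_i^k$ be the unit normal of the new cut if $u_i^k\notin\mathcal U_i$, and let $\nu_i^k=\nu_i(x^k)$ otherwise. In both cases, $\mathcal S_i^{k+1}$ and $\mathcal U_i$ have the same support value in the direction $\nu_i^k$. Moreover, $\nu^k\to\nu(x^*)$.

Suppose that the index is at least $d$. Then $\dim\mathcal M\ge d$, so the derivative of $\nu|_{\mathcal M}$ is onto. Among the $d$-dimensional tangent subspaces, those on which the Hessian is negative definite form a nonempty open set. Those on which this derivative is invertible form a dense set. Hence there is a small submanifold $\mathcal N\subseteq\mathcal M$ on which $x^*$ is the strict maximizer of $f$, and whose image under $\nu$ is a neighborhood of $\nu(x^*)$.

For large $k$, choose $x'\in\mathcal N$ with $\nu(x')=\nu^k$. This point is feasible in subproblem $k+1$, so

$$
f(x^*)\le f(x^{k+1})\le f(x').
$$

Therefore $x'=x^*$, and $\nu^k=\nu(x^*)$ for all large $k$. Any cut made in iteration $k+1$ is then already valid for $\mathcal S_i^{k+1}$ and cannot remove $u_i^{k+1}$. This contradicts nontermination. ∎

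The rank condition holds for the instances of Theorem 1. For $I\ge3$ and $d\ge4$, the largest index that attracts an open set of such runs thus lies between $d-3$ and $d-1$. For one planar uncertainty set, $d=1$ and the limit in Theorem 2 is a local minimizer.

## 5 An Explicit Run

When several constraints share a decision variable, the worst-case cost can increase in every iteration.

**Example.** Let $\mathcal U=\{(a,c): |a|\le\frac{17}8,\ -3\le c\le-a^2/2\}$, and consider

$$
\min_{|w|\le2,\ |t_i|\le20}\ -\tfrac{35}{32}w^2+t_1+t_2\quad\text{s.t. } aw+c\le t_i,\ \ \forall(a,c)\in\mathcal U,\ \ i=1,2.
$$

The worst-case cost is $-\frac3{32}w^2$. With $\xi_1=1$ and $\xi_2=\frac14$, start from

$$
\mathcal S_i^0=\{(a,c): |a|\le\tfrac{17}8,\ -6\le c+\xi_ia\le\xi_i^2/2\}.
$$

These are boxes in the coordinates $(a,c+\xi_ia)$, and Kelley's cut does not depend on the choice of linear coordinates. At $(a,c)$, it adds the knot $(a,a^2/2)$. Each subproblem thus bounds $t_i$ below by a piecewise linear interpolant of $w^2/2$, extended with slopes $\pm\frac{17}8$.

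We claim that $w^k=4^{-k}$. Suppose that the knots in iteration $k$ are:

- $4^{-l}$ for $0\le l\le k+1$, in constraint 1 for even $l$ and in constraint 2 for odd $l$;
- $\frac{17}84^{-l}$ for $0\le l<k$, in the constraint that does not contain $4^{-l}$.

After eliminating $t$, the subproblem objective is strictly concave between knots. It suffices to compare the following values.

| $w$ | Subproblem objective |
|---|---|
| $4^{-k}$ | $\frac{33}{32}16^{-k}$ |
| $4^{-k-1}$ | more than $2\cdot16^{-k}$ |
| $4^{-l}$, $0\le l<k$ | $\frac{21}{64}16^{-l}$ |
| $\frac{17}84^{-l}$, $1\le l<k$ | more than $3\cdot16^{-l}$ |
| $\pm2$ | at least $\frac14$, and at least $2$ if $k=0$ |

The first value is strictly smallest. By (2), the two slopes $a_i^k$ sum to $\frac{35}{16}4^{-k}$. The constraint without a knot at $4^{-k}$ has slope $\frac{17}84^{-k}$, so the other has slope $4^{-k-2}$. These are the new knots, which closes the induction.

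The upper bounds $\frac{33}{32}16^{-k}$ decrease strictly, while $w^k$ converges to the global maximizer of the worst-case cost. Unlike Theorem 1, this example makes no claim about perturbed data.

## 6 Conclusion

Global subproblem solves and generic data do not make the superset algorithm converge to local minimizers. Nondegenerate saddles attract it on open sets of instances with as few as two robust constraints. With three or more constraints, their index can come within two of the bound in Theorem 2. A small value of $errm$ should therefore be supplemented by a curvature test or a lower bound before an iterate is accepted as optimal.

We have not determined whether attraction on an open set is possible for one smooth uncertainty set with $p\ge3$, or for two or three planar sets. The indices $d-2$ and $d-1$, indices above one for $I=2$, and local maximizers also remain open in this respect.
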